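# Bounded potential surfaces for separated memories: no spurious minima up to the Johnson radius

Claude

*Autonomous unpublished manuscript*

Dembo and Zeitouni showed that an additive radial potential in $\mathbb R^N$ avoids spurious memories for every distribution of stored points only if its attraction decays at least as fast as $r^{1-N}$. We determine how far this can be relaxed when the stored points are at mutual distance at least 1. The bounded potential $-(1-2r^2)_+^{3/2}$ has *no spurious local minimum within its range* $1/\sqrt2$, in any dimension and for any number of memories. Each memory attracts the whole open ball of radius $1/2$. The exponent $3/2$ cannot be lowered, and no smooth radial attraction of longer range works in every dimension. For fixed $N$ we bound the relative strength of any such attraction at all distances beyond $1/2$. We attain this bound, up to a factor polynomial in $N$ and $r$, with a bounded force under which almost every probe reaches a memory. On the sphere, a rectified-linear network with threshold $\theta$ has no spurious minimum of negative energy, for all patterns with overlaps at most $\mu$ in all dimensions, if and only if $\theta\ge\sqrt\mu$.

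## I. INTRODUCTION

Dembo and Zeitouni [1] proposed to build an associative memory by placing a particle at each stored point $u_1,\dots,u_K\in\mathbb R^N$ and letting a probe descend the sum of the potentials,

$$\dot x=-\nabla V(x),\qquad V(x)=\sum_i\phi(\|x-u_i\|).\tag1$$

Write $g=\phi'$ for the attracting force. Their structure theorem says that no distribution of particles creates a spurious strict local minimum if and only if

$$r^{N-1}g(r)\ \text{ is nonincreasing.}\tag2$$

This model and its successors have the following limitations.

(a) A force obeying (2) is singular and very steep. Between $r=0.5$ and $r=0.7$ it drops by a factor of at least $1.4^{N-1}$. The basin bound of Ref. 1 approaches half the distance between memories only when the decay exponent is large compared with $N$. Later uses of electrostatics in learning [2] rest on the same maximum principle.

(b) Dense associative memories [3–5] have large capacity but can have mixture states. For polynomial energies on the sphere, spurious minima below a given energy level have been excluded for polynomially many random or incoherent patterns [6,7].

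(c) Bounded wells of finite range were studied in Refs. 8 and 9. At unit separation they are guaranteed a basin of radius $\Delta$ when the range is $1-\Delta$, so radius $1/2$ is obtained only for disjoint wells. Overlaps between these wells create new minima.

The necessity of (2) is proved by spreading particles continuously over a sphere. A memory meant to correct errors does not store such sets. We call a finite set *separated* if its points are at mutual distance at least 1, and we ask what replaces (2) for separated sets. The role of the Coulomb law turns out to be played by

$$\phi_*(r)=-\tfrac16(1-2r^2)_+^{3/2},\qquad g_*(r)=r\sqrt{(1-2r^2)_+}\,.\tag3$$

Condition (2) is replaced by

$$g=h\,g_*,\quad h\ \text{continuous, positive and nonincreasing on }[0,1/\sqrt2),\tag4$$

with $g=\phi=0$ for $r\ge1/\sqrt2$. Every potential $-(1-2r^2)_+^p$ with $p\ge3/2$ satisfies (4). Local minima are not assumed strict unless we say so. All proofs are in the Appendix.

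**Theorem 1.** Let $g$ satisfy (4). Let $u_1,\dots,u_K\in\mathbb R^N$ be distinct, let $0<\rho_i\le\min_{j\ne i}\|u_i-u_j\|$, and put

$$V(x)=\sum_i\rho_i\,\phi(\|x-u_i\|/\rho_i).\tag5$$

(a) Every trajectory of $\dot x=-\nabla V$ with $\|x(0)-u_i\|<\rho_i/2$ converges to $u_i$.

(b) In the region $\{V<0\}$, which is the union of the open balls of radius $\rho_i/\sqrt2$ about the $u_i$, the local minima of $V$ are exactly the memories.

*Remarks.* (1) For a separated set take $\rho_i=1$. Then (5) has the form (1), with a bounded potential that depends on neither $N$ nor $K$. Between $r=0.5$ and $r=0.7$ the force $g_*$ drops by a factor of less than 4.

(2) For an arbitrary set, $\rho_i$ plays the role of the particle type of Ref. 1. Each memory can attract out to half the distance to its own nearest neighbor, wherever the other memories lie.

(3) The wells may overlap heavily. The center of a regular simplex of unit edge lies in $N+1$ of them. Outside all wells $V$ is flat, a defect removed in Sec. III.

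The radius $1/\sqrt2$ is the Euclidean form of the Johnson radius of coding theory [10]. To our knowledge, no earlier result excludes spurious minima up to this radius with a potential independent of $N$ and $K$. The remaining sections establish the following.

(1) Theorem 1 is sharp in its exponent and its range, and sharp within a factor $\sqrt{e/2}<1.17$ in the strength of the force (Sec. II).

(2) In dimension $N$, the least possible ratio $g(1/2)/g(r)$ for $r\ge1/\sqrt2$ is $(\sqrt2r)^N$, up to a factor polynomial in $N$ and $r$ (Secs. II and III). Condition (2) requires $(2r)^{N-1}$. Separation therefore gains a factor of about $2^{N/2}$, and no more.

(3) On the sphere, the same mechanism gives the exact threshold for a rectified-linear network (Sec. IV).

The maximum principle is not available for (3). The following lemma takes its place.

**Lemma 1.** Let vectors $a_1,\dots,a_n$ and numbers $b_i>0$ satisfy

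$$\langle a_i,a_j\rangle\le-\tfrac12(b_i+b_j)\qquad(i\ne j).\tag6$$

Put $c_i=a_i/\sqrt{b_i}$ and $\beta_i=1/(1+\|c_i\|^2)$. Call a pair *tight* if $b_i=b_j$ and (6) is an equality.

(a) For every set $S$ of indices, with $B=\sum_S\beta_i$,

$$\Big\|\sum_S\beta_ic_i\Big\|^2\le B(1-B).\tag7$$

The inequality is strict unless all pairs in $S$ are tight. In particular $B\le1$.

(b) Suppose that all $\beta_i\le1/2$, and that $\sum p_ia_i=0$ with $p_i>0$ and $\sum p_i=1$. Let $b_1$ be the smallest of the $b_i$. Then $Q(e)=\sum p_i\langle c_i,e\rangle^2$ is at least 1 for $e=a_1/\|a_1\|$. If $Q(e)\le1$ for all unit vectors $e$, then all pairs are tight.

The inequality $B\le1$ is Blichfeldt's [11], and (7) is the calculation behind it and behind the Johnson bound. We read (7) as saying that a group of memories pulls no harder than a single memory with the same total $\beta$. Part (b) supplies a direction of escape from an equilibrium. For equal $\rho_i$ it points toward the *farthest* memory in range.

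## II. LIMITS ON THE RANGE AND STRENGTH OF THE FORCE

Let $r_k=\sqrt{k/(2k+2)}$ be the circumradius of the regular $k$-simplex of unit edge. These radii increase from $r_1=1/2$ to $1/\sqrt2$.

**Theorem 2.** (a) Let $1/2<R\le\infty$. Let $g$ be continuous on $[1/2,R)$, and positive and $C^1$ on $(1/2,R)$. Suppose that for no separated set of at most $N+1$ points in $\mathbb R^N$ does (1) have a strict local minimum farther than $1/2$ from all memories. Then

$$rg'(r)+(k-1)g(r)\le0\qquad(1\le k\le N,\ \ r_k<r<R).\tag8$$

Consequently, for $1/2\le r<R$,

$$\frac{g(r)}{g(1/2)}\le G_N(r):=\min_{1\le k\le N}\sqrt{\frac2{k+1}}\;(\sqrt2\,r)^{1-k}.\tag9$$

Moreover,

$$G_N(r)<\sqrt{\frac e2}\;\frac{g_*(r)}{g_*(1/2)}\qquad(1/2\le r\le r_N).\tag{10}$$

(b) Let $\phi=-(1-2r^2)_+^p$ with $0<p<3/2$. Then the $N+1$ vertices of a regular simplex of unit edge create at least $2^{N+1}-N-2$ spurious strict local minima.

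*Remarks.* (1) Inequality (8) is condition (2) with $N$ replaced by $k$. At distance $r<1/\sqrt2$, a separated set can imitate any dimension up to $\min\{N,\,2r^2/(1-2r^2)\}$. The force $g_*$ is the Coulomb law for the variable dimension $2r^2/(1-2r^2)$.

(2) If one force works in every dimension, then $k\to\infty$ in (8) gives $R\le1/\sqrt2$. A Gaussian well $-e^{-\lambda r^2}$ needs $\lambda\ge N+1$.

(3) At $p=3/2$ the number of spurious minima drops from exponentially many to none. The case $p=1$ of (b) appears in Ref. 9, and simplices were used earlier to produce extra modes of Gaussian mixtures [12].

## III. CONVERGENCE RATE AND RECALL FROM DISTANT PROBES

For the exponent $p=3$ the surface can be described with constants independent of $N$ and $K$. It is convenient to multiply distances by $\sqrt2$, so that the range becomes 1.

**Lemma 2.** Let the memories be at mutual distance at least $\sqrt2$, and let $V_3(x)=-\frac16\sum_i(1-\|x-u_i\|^2)_+^3$. Then $-4I\preceq\nabla^2V_3\preceq I$ everywhere. Suppose that a nearest memory to $x$ is $x+se$, with $\|e\|=1$ and $0<s<1$, and put $\beta=1-s^2$. Then

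$$\langle-\nabla V_3,e\rangle\ge s\sqrt\beta\,(2\beta-1)\qquad\text{if }\beta\ge1/2,\tag{11}$$

$$\langle e,\nabla^2V_3\,e\rangle\le-\beta(3-4\beta).\tag{12}$$

By (11), a probe with initial value $\beta>1/2$ converges exponentially, at rate at least $\sqrt\beta(2\beta-1)$. By (12), every other point in range has a direction of negative curvature. These margins leave room for a tail of infinite range.

**Theorem 3.** Let $N\ge2$, $s=\sqrt2\,r$, and

$$g(r)=(1-3s^2)_+^2+s(1-s^2)_+^2+\frac{\eta}{1+Ns^{N+1}},\qquad\eta=\frac1{32(N+2)^3}.\tag{13}$$

For every separated set in $\mathbb R^N$, the system (1) has the following properties.

(a) Every probe within distance $\frac12\sqrt{N/(N+1)}$ of a memory reaches it in finite time.

(b) The local minima of $V$ in all of $\mathbb R^N$ are exactly the memories, and almost every probe reaches a memory in finite time.

(c) The force satisfies $0<g<2$, and

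$$\frac{g(r)}{g(1/2)}\ge\frac{G_N(r)}{26(N+2)^4\,r^2}\qquad(r\ge1/2).\tag{14}$$

Here the motion is stopped when a memory is reached. Thus, for separated sets, the global recall property of Ref. 1 is achieved by a bounded force that meets the bound (9) up to a polynomial factor.

## IV. IMPLEMENTATION, CAPACITY, AND COMPLEXITY

### A. Implementation

Let the memories and the state lie on the unit sphere of $\mathbb R^N$. Use one hidden neuron with activation $\sigma$ for each memory:

$$t_i=\langle u_i,x\rangle,\qquad\dot x=\sum_i\sigma(t_i)(u_i-t_ix).\tag{15}$$

This is descent along the sphere on $V=-\sum_iF(t_i)$, where $F'=\sigma$. We take $\sigma=F=0$ for $t\le\theta$, with a threshold $0<\theta<1$. The counterpart of $g_*$ is $\sigma_*(t)=\sqrt{t^2-\theta^2}$ for $t>\theta$.

**Theorem 4.** (a) Let $\sigma/\sigma_*$ be continuous, positive and nondecreasing on $(\theta,1]$. This holds for $\sigma=(t-\theta)_+^\ell$ with any $\ell\ge1$. If $\langle u_i,u_j\rangle\le\theta^2$ for all $i\ne j$, then the local minima of $V$ in $\{V<0\}$ are exactly the memories. Each attracts the open cap of angular radius $\frac12\arccos\theta^2$.

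(b) Let $\sigma=(t-\theta)_+^\ell$, $\ell\ge1$, and $\theta^2<\mu<1$. Any $n\ge2\ell/(\mu-\theta^2)$ memories with all overlaps equal to $\mu$ create a spurious strict local minimum in $\{V<0\}$. Such memories exist whenever $N\ge n$.

Hence $\theta\ge\sqrt\mu$ is the exact dimension-free condition for patterns with overlaps at most $\mu\in(0,1)$. The rectified-linear neuron, $\ell=1$, already attains it, and no fixed higher power improves it. Keeping the wells disjoint would require $\theta\ge\sqrt{(1+\mu)/2}$. For $\mu=0.01$ the two thresholds are $0.1$ and about $0.71$.

### B. Capacity

Basins are disjoint, so no dynamics can give the caps of Theorem 4(a) to patterns with an overlap above $\theta^2$. The rectified-linear network therefore stores every set that can be stored with these basins.

One may instead fix $\theta$, drop the requirement on the basins, and choose the patterns well. For $\sigma=(t-\theta)_+^\ell$, call a set *clean* if, whichever subset of it is stored, the local minima in $\{V<0\}$ are exactly the stored patterns.

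**Theorem 5.** Let $C(\theta)=-\frac12\ln(1-\theta^2)$.

(a) If $0<\alpha<C(\theta)$, there is an $\ell$, depending only on $\alpha$ and $\theta$, for which clean sets of size at least $e^{\alpha N}$ exist for all large $N$.

(b) If $\alpha>C(\theta)$ and $\ell\ge1$ is fixed, no such set exists for large $N$.

The number $C(\theta)$ is the list-decoding capacity for caps of overlap $\theta$. The proof shows why it appears: what matters is whether the number of patterns in a cap stays bounded.

### C. Complexity and scope

The network (15) has $N+K$ neurons and $O(NK)$ connections, as in Ref. 1. For $\ell=1$ its hidden units are plain threshold-linear elements in every dimension.

All our results concern continuous state spaces. We make no claim about single-bit updates on the hypercube. Outside the stated basins, the memory recalled need not be the nearest one. The factor $\sqrt{e/2}$ in (10) and the polynomial factor in (14) are not claimed to be optimal.

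## APPENDIX

*Proof of Lemma 1.* By (6) and the inequality of arithmetic and geometric means, $\langle c_i,c_j\rangle\le-1$, with equality exactly for tight pairs.

(a) Since $\beta_i^2\|c_i\|^2=\beta_i-\beta_i^2$, the left side of (7) is at most

$$\sum_S(\beta_i-\beta_i^2)-\sum_{i\ne j\in S}\beta_i\beta_j=B-B^2.$$

Equality requires all pairs to be tight.

(b) Put $m=p_1\|c_1\|^2$. As $\beta_1\le1/2$, we have $m\ge p_1$. Also

$$p_1\|a_1\|^2=-\sum_{j\ne1}p_j\langle a_1,a_j\rangle\ge(1-p_1)b_1,$$

so $m\ge1-p_1$. For $e=a_1/\|a_1\|$ it follows that

$$Q(e)\ge m+\frac{p_1(1-p_1)}m=1+\frac{(m-p_1)(m-1+p_1)}m\ge1.$$

The first inequality is strict unless every pair $(1,j)$ is tight. So if $Q\le1$ on unit vectors, all $b_j$ equal $b_1$. Every index can then play the role of 1, and all pairs are tight. □

*Proof of Theorem 1.* Fix $x$, and call $i$ *active* if $\|x-u_i\|<\rho_i/\sqrt2$. For active $i$ put

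$$a_i=u_i-x,\qquad b_i=\tfrac12\rho_i^2-\|a_i\|^2.$$

Condition (6) follows from $\|a_i-a_j\|^2\ge\max(\rho_i,\rho_j)^2\ge\frac12(\rho_i^2+\rho_j^2)$. With $h_i=h(\|a_i\|/\rho_i)$, direct calculation gives

$$\beta_i=\frac{2b_i}{\rho_i^2}=1-\frac{2\|a_i\|^2}{\rho_i^2},\qquad-\nabla V(x)=\frac1{\sqrt2}\sum_ih_i\beta_ic_i.\tag{A1}$$

We use two further facts. First, $h_i$ is a nondecreasing function of $\beta_i$. Second, a tight pair has $\rho_i=\rho_j$, and hence $\beta_i=\beta_j$.

(a) Let $0<\|x-u_1\|<\rho_1/2$, so that $1/2<\beta_1<1$. Let $B$ be the sum of the other $\beta_j$. Lemma 1(a) gives $B\le1-\beta_1<1/2$.

In fact $B<1-\beta_1$. This is clear if no other memory is active. Otherwise $\beta_j<\beta_1$, so the pair $(1,j)$ is not tight and (7) is strict for the full active set.

Since $0<h_j/h_1\le1$, the vector $\sum_{j\ne1}(h_j/h_1)\beta_jc_j$ is a convex combination of sums $\sum_S\beta_jc_j$ with $1\notin S$. By (7), its norm is at most

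$$\sqrt{B(1-B)}<\sqrt{\beta_1(1-\beta_1)}=\|\beta_1c_1\|.$$

Thus $\langle-\nabla V(x),u_1-x\rangle>0$ throughout the punctured ball. By continuity this quantity is bounded away from zero on compact annuli, which proves convergence. It also shows that $V$ increases strictly along radii. So $u_1$ is a strict local minimum and the only critical point in the ball.

(b) Suppose that $x$ is a local minimum, that $V(x)<0$, and that $x$ is not a memory. By (a), all $\beta_i\le1/2$. The number $n$ of active memories is at least 2, since a single one exerts a nonzero force.

We first reduce to $\phi_*$. The function $\phi-h_i\phi_*$ has derivative $(h-h_i)g_*$, so it is largest at $r=\|a_i\|/\rho_i$. The inactive terms of $V$ vanish at $x$ and are nowhere positive. Therefore

$$W(y)=\sum_{i\text{ active at }x}h_i\rho_i\,\phi_*(\|y-u_i\|/\rho_i),$$

with the $h_i$ held fixed, satisfies $W(y)-W(x)\ge V(y)-V(x)$. Hence $x$ is a local minimum of $W$.

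Near $x$ we have $W=-\frac13\sum k_i(\frac12\rho_i^2-\|y-u_i\|^2)^{3/2}$ with constants $k_i>0$, so $W$ is smooth there. Put $Z=\sum k_i\sqrt{b_i}$ and $p_i=k_i\sqrt{b_i}/Z$. The derivatives at $x$ along a unit vector $e$ are

$$W'=-Z\sum_ip_i\langle a_i,e\rangle,\qquad W''=Z\,[1-Q(e)].\tag{A2}$$

Minimality gives $\sum p_ia_i=0$ and $Q\le1$. By Lemma 1(b), all pairs are tight, and $W''=0$ for $e=a_1/\|a_1\|$. So the $b_i$ have a common value $b$, and the $\beta_i$ a common value $\beta$. Then

$$0=\Big\langle c_i,\sum_jp_jc_j\Big\rangle=p_i/\beta-1.$$

Hence $p_i=\beta=1/n$, and the $k_i$ are equal.

If $n=2$, then $\|x-u_1\|=\rho_1/2$. By (a), $V$ decreases strictly along the segment from $x$ to $u_1$, a contradiction.

If $n\ge3$, put $\xi_i=\langle a_i,e\rangle$. Then $\xi_j=-\xi_1/(n-1)$ for $j\ne1$, so

$$\sum\xi_i=0,\qquad\sum\xi_i^3\ne0.\tag{A3}$$

Now $W(x+\tau e)$ is a nonzero multiple of $\sum_i\Phi(b+2\xi_i\tau-\tau^2)$, where $\Phi(z)=z^{3/2}$. At $\tau=0$ the first two derivatives of this sum vanish. By (A3), the third is $8\Phi'''(b)\sum\xi_i^3\ne0$. This again contradicts minimality. □

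*Proof of Theorem 2.* Place memories at the vertices of a regular $k$-simplex of circumradius $r\ge r_k$. They are separated, and the center is a critical point. The unit vectors $e_i$ from the center to the vertices satisfy $\sum e_ie_i^T=\frac{k+1}kP$, where $P$ projects onto their span. The Hessian at the center is therefore

$$\frac{k+1}{kr}\big[rg'+(k-1)g\big]P+\frac{(k+1)g}r(I-P).\tag{A4}$$

(a) If (8) failed, (A4) would be positive definite, contrary to the hypothesis.

Let $E_k(r)$ be the $k$th term in the minimum in (9). Then $E_1=1$ and $E_{k+1}/E_k=r_{k+1}/r$. So $G_N=E_k$ on $[r_k,r_{k+1}]$ for $k<N$, and $G_N=E_N$ on $[r_N,\infty)$. By (8), the continuous function $g/G_N$ is nonincreasing on each piece. This proves (9).

On $(r_k,r_{k+1})$, for $k<N$,

$$r\,\frac d{dr}\ln\frac{G_N}{g_*}=\frac{2r^2}{1-2r^2}-k\ge0.$$

Hence $G_N(r)g_*(1/2)/g_*(r)$ is largest at $r_N$. Its value there is $[\frac12(1+1/N)^N]^{1/2}<\sqrt{e/2}$, which proves (10).

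(b) Consider the center of a face of dimension $k\ge1$. The vertices outside the face are at squared distance $\frac12+\frac1{2(k+1)}$ from it, so they do not act nearby. At $r=r_k$ we have $rg'+(k-1)g=k(3-2p)g>0$. Thus (A4) is positive definite. There are $2^{N+1}-N-2$ such faces. □

*Proof of Lemma 2.* Apply Lemma 1 to the active memories, with $a_i=u_i-x$ and $b_i=\beta_i=1-\|a_i\|^2$. We have

$$-\nabla V_3=\sum\beta_i^{3/2}\,\beta_ic_i,\qquad\nabla^2V_3=\sum(\beta_i^2I-4\beta_ia_ia_i^T).\tag{A5}$$

The bounds on the Hessian follow from $\sum\beta_i\le1$. Since $\beta$ is the largest $\beta_i$, we also have $\sum\beta_i^2\le\beta$. Keeping only the nearest memory in the negative term gives (12).

Let $\beta\ge1/2$. Every other $\beta_j$ is at most $1-\beta$. As in the proof of Theorem 1(a), the other memories together exert a force of at most $(1-\beta)^{3/2}\sqrt{\beta(1-\beta)}$. The left side of (11) is therefore at least

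$$s\sqrt\beta\,\big[\beta^{3/2}-(1-\beta)^{3/2}\big].$$

With $y=\sqrt\beta$ and $z=\sqrt{1-\beta}$, the bracket equals $(y-z)(1+yz)$. This is at least $(y-z)(y+z)=2\beta-1$. □

*Proof of Theorem 3.* Multiply distances by $\sqrt2$, so that $s$ is the distance and the separation is $\sqrt2$. This changes time and energy only by constant factors. The middle term of (13) then generates $V_3$. Write the last term as $\eta\gamma(s)$.

*Step 1: the tail is small.* Let $L(t)$ be the number of memories within distance $t$ of $x$. We claim that

$$L(t)\le2(N+1)(N+2)\max(1,t)^N.$$

This is a crude form of Rankin's bound [13]. It suffices to treat $t>1$. Add one nonnegative coordinate to lift these memories to the sphere of radius $t$ about $x$ in $\mathbb R^{N+1}$. Their distances do not decrease. Choose $z$ uniformly on the concentric sphere of radius $\sqrt{t^2-1}$.

A given lifted point is at distance less than 1 from $z$ when $z$ lies in a cap of angular radius $\arcsin(1/t)$. Comparing the cap with its base shows that this has probability at least

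$$\frac{\omega_Nt^{-N}}{(N+1)\omega_{N+1}}\ge\frac{t^{-N}}{2(N+1)},$$

where $\omega_N$ is the volume of the unit ball. Seen from $z$, the lifted points at distance less than 1 have pairwise negative inner products, so there are at most $N+2$ of them. Taking expectations proves the claim.

With $s_i=\|x-u_i\|$, integration by parts now gives

$$\sum_i\gamma(s_i)=\int_0^\infty L(t)\,|\gamma'(t)|\,dt\le2(N+1)(N+2)\Big[1+N\int_1^\infty t^{N-1}\gamma(t)\,dt\Big].$$

The bracket is at most 2. Hence

$$\eta\sum_i\gamma(s_i)<\frac1{8(N+1)}.\tag{A6}$$

*Step 2: the basins.* Let $s>0$ be the distance to a nearest memory, and put $\beta=1-s^2$. Only that memory can contribute the first term of (13).

If $\beta\ge2/3$, then by (11) the first two terms give an inward force of at least $(1-3s^2)^2+s/4$. This is at least $1/10$, as one sees by treating $s\le0.4$ and $s\ge0.4$ separately.

If $\frac12+\frac1{2(N+1)}\le\beta\le\frac23$, then (11) gives an inward force of at least $\sqrt2/[3(N+1)]$.

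Both bounds exceed the right side of (A6). So the inward speed is bounded away from zero for $s^2\le N/(2N+2)$. This proves (a), and shows that each memory is a strict local minimum.

*Step 3: negative curvature elsewhere.* Let $\beta\le2/3$. Then all $s_i\ge1/\sqrt3$, and the first term of (13) contributes nothing to the Hessian.

Suppose that $\beta\ge1/(N+1)$. By (12), $V_3$ has a second directional derivative of at most $-1/[3(N+1)]$. The Hessian of each tail term has eigenvalues $\eta\gamma'\le0$ and $\eta\gamma/s_i$. By (A6), the tails add less than $\sqrt3/[8(N+1)]$, so the total is negative.

Suppose instead that $\beta\le1/(N+1)$. By (A5), each active term of $V_3$ has Laplacian $\beta_i[(N+4)\beta_i-4]\le0$. Also

$$z_i:=Ns_i^{N+1}\ge N\Big(1-\frac1{N+1}\Big)^{(N+1)/2}\ge\frac N2.$$

Each tail term therefore has Laplacian

$$\eta\,\frac{\gamma(s_i)}{s_i}\,\frac{N-1-2z_i}{1+z_i}<0.$$

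Thus at every critical point other than a memory the Hessian has a negative eigenvalue. Such a point is not a local minimum.

*Step 4: almost every probe.* We use two standard results.

(i) For a bounded $C^1$ function on a bounded open set, definable in an o-minimal structure, gradient trajectories have finite length [14].

(ii) Suppose that the derivative of a $C^1$ local diffeomorphism at a fixed point has an eigenvalue of modulus greater than 1. Then the points whose forward orbits stay in a small neighborhood of it lie in a $C^1$ disk of positive codimension [15].

All trajectories are bounded, because outside a ball containing the memories the force points inward. Away from the memories $V$ is $C^2$. On bounded sets it is built from semialgebraic and restricted analytic functions, so it is definable. A trajectory that never reaches a memory avoids the balls of part (a). By (i), it converges to a critical point.

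By Step 3, (ii) applies to the time-one map at each such critical point. Countably many of the resulting neighborhoods cover these points. The exceptional probes therefore lie in countably many preimages of null sets under local diffeomorphisms. This completes the proof of (b).

*Step 5: the strength.* The bounds $0<g<2$ and $g(1/2)<1/5$ are immediate. With $M=\max(1,s)$ we have $g(r)\ge\eta M^{-N-1}/(N+1)$ and $G_N(r)\le M^{1-N}$. Since $M\le2r$ for $r\ge1/2$, (14) follows. □

*Proof of Theorem 4.* (a) Call $i$ active if $t_i>\theta$. For active $i$ put

$$a_i=u_i/t_i-x,\qquad b_i=1-\theta^2/t_i^2.$$

The $a_i$ are tangent to the sphere at $x$, and

$$\langle a_i,a_j\rangle\le\frac{\theta^2}{t_it_j}-1\le-\tfrac12(b_i+b_j).$$

With $h_i=\sigma(t_i)/\sigma_*(t_i)$, the counterpart of (A1) is

$$\beta_i=\frac{t_i^2-\theta^2}{1-\theta^2},\qquad\dot x=(1-\theta^2)\sum_ih_i\beta_ic_i.$$

Again $h_i$ is nondecreasing in $\beta_i$, and tight pairs have equal $\beta_i$. The proof of Theorem 1(a) applies along great circles to the region $\beta_1>1/2$. This region is the stated cap.

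Suppose that $x$ is a spurious local minimum with $V(x)<0$. Let $F_*'=\sigma_*$. The function $F-h_iF_*$ is smallest at $t_i$. So $x$ is also a local minimum of $W(y)=-\sum h_iF_*(\langle u_i,y\rangle)$, summed over the memories active at $x$.

Along the great circle $x\cos\tau+e\sin\tau$, the $i$th overlap is $t_i(\cos\tau+\xi_i\sin\tau)$, where $\xi_i=\langle a_i,e\rangle$. Since $t_i\sigma_*'(t_i)/\sigma_*(t_i)=1/b_i$, formula (A2) holds with $Zp_i=h_it_i\sigma_*(t_i)$. As before, all pairs are tight and $p_i=\beta_i=1/n$. In particular the $t_i$ have a common value $t$.

The case $n=2$ is excluded as before. For $n\ge3$, take $e=a_1/\|a_1\|$. Then $W'=W''=0$, and (A3) gives

$$W'''=-h_1t^3\sigma_*''(t)\sum\xi_i^3.$$

This is nonzero because $\sigma_*''=-\theta^2/\sigma_*^3$, a contradiction.

(b) Wherever $V$ is twice differentiable, its second derivative along a unit tangent vector $e$ is

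$$V''=\sum_i\big[t_i\sigma(t_i)-\sigma'(t_i)\langle u_i,e\rangle^2\big].\tag{A7}$$

Take $n\ge2$ memories with common overlap $\nu<1$ and nonzero mean. Let $x$ be their normalized mean. Every $t_i$ equals the norm $t$ of the mean, and $t^2=\nu+(1-\nu)/n<1$. So $x$ is a critical point and is not a memory.

For $e\perp x$, the numbers $\langle u_i,e\rangle$ sum to zero. On zero-sum vectors the Gram matrix acts as multiplication by $1-\nu$, so $\sum\langle u_i,e\rangle^2\le1-\nu$. By (A7), $x$ is a nondegenerate local minimum whenever

$$nt(t-\theta)>\ell(1-\nu).\tag{A8}$$

For $\nu=\mu$, the left side exceeds $n(\mu-\theta^2)/2\ge\ell$. □

*Proof of Theorem 5.* For fixed $0<t<1$, the cap $\{u:\langle x,u\rangle>t\}$ has normalized measure $P_t=e^{-NC(t)+o(N)}$ [16].

(a) We begin with a standard random construction of multiple packings (cf. Ref. 17). Choose $0<\mu<\theta$ with $\alpha<C(\mu)$, and put $\delta=\theta-\mu$. Draw $K=2\lceil e^{\alpha N}\rceil$ independent uniform points. For some $\epsilon>0$ and all large $N$ we have $KP_\mu\le e^{-\epsilon N}$.

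The sphere has a $\delta$-net of size at most $(3/\delta)^N$. Every cap of level $\theta$ lies in the cap of level $\mu$ about some net point. Put $L=\lceil\epsilon^{-1}\ln(3/\delta)\rceil$. The probability that some cap of level $\theta$ holds more than $L$ points is at most $(3/\delta)^N(KP_\mu)^{L+1}$, which tends to zero.

The expected fraction of points having overlap above $\mu$ with another point is at most $KP_\mu$. Delete these points. With positive probability at least $e^{\alpha N}$ patterns remain, with overlaps at most $\mu$ and with at most $L$ active at any $x$.

Take $\ell\ge\max(2,L/\delta^2)$, and store any subset. Near a memory no other memory is active, so each memory is a local minimum. A critical point with exactly one active memory is that memory.

If $i\ne j$ are both active at $x$, then

$$\delta<\langle x-u_i,u_j\rangle\le\sqrt{2(1-t_i)}.$$

So when at least two memories are active, each satisfies $(1-t_i^2)/[t_i(t_i-\theta)]\ge2(1-t_i)>\delta^2$. The active vectors $u_i-t_ix$ span a space of dimension $d\le L$. By (A7), the trace of the Hessian on this space is

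$$\sum_{i\text{ active}}t_i\sigma(t_i)\Big[d-\frac{\ell(1-t_i^2)}{t_i(t_i-\theta)}\Big]<0.$$

Hence $x$ is not a local minimum.

(b) Suppose that clean sets of size at least $e^{\alpha N}$ exist for infinitely many $N$. Their overlaps are at most $\theta$. Otherwise, when two offending patterns are stored alone, each exerts a nonzero force at the other.

Choose $\theta'>\theta$ with $C(\theta')<\alpha$. By averaging, each clean set has a cap of level $\theta'$ holding at least $e^{\alpha N}P_{\theta'}$ patterns, and this number tends to infinity.

Fix an integer $n>2\ell/[\theta'(\theta'-\theta)]$. Color the pairs in the cap according to their overlap, using finer and finer partitions of $[-1,\theta]$. By Ramsey's theorem, along a subsequence there are $n$-tuples whose overlaps all tend to a single number $\nu\le\theta$. Embed these tuples isometrically in $\mathbb R^n$ and pass to a convergent subsequence.

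The mean of the limiting tuple has norm $t\ge\theta'$, so (A8) holds. Its normalized mean is thus a nondegenerate local minimum of negative energy, and is not a memory. By the implicit function theorem, such a minimum persists for nearby tuples. It remains a local minimum on the sphere of $\mathbb R^N$: by (A7), the Hessian is block diagonal and equals $\sum t_i\sigma(t_i)>0$ in the additional directions. This contradicts cleanness. □

---

[1] A. Dembo and O. Zeitouni, "General potential surfaces and neural networks," Phys. Rev. A **37**, 2134 (1988).

[2] R. Panigrahy *et al.*, "Convergence results for neural networks via electrodynamics," arXiv:1702.00458.

[3] D. Krotov and J. J. Hopfield, Adv. Neural Inf. Process. Syst. **29** (2016).

[4] M. Demircigil, J. Heusel, M. Löwe, S. Upgang, and F. Vermet, J. Stat. Phys. **168**, 288 (2017).

[5] H. Ramsauer *et al.*, "Hopfield networks is all you need," arXiv:2008.02217.

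[6] R. Ge and T. Ma, "On the optimization landscape of tensor decompositions," Adv. Neural Inf. Process. Syst. **30** (2017).

[7] J. Kileel, T. Klock, and J. M. Pereira, "Landscape analysis of an improved power method for tensor decomposition," arXiv:2110.15821.

[8] B. Hoover, Z. Shi, K. Balasubramanian, D. Krotov, and P. Ram, "Dense associative memory with Epanechnikov energy," arXiv:2506.10801.

[9] K. Balasubramanian and Z. Shi, "Intrinsic associative memory on Riemannian manifolds: curvature, capacity, and emergent modes," arXiv:2609.35948.

[10] S. M. Johnson, IRE Trans. Inf. Theory **8**, 203 (1962).

[11] H. F. Blichfeldt, Math. Ann. **101**, 605 (1929).

[12] H. Edelsbrunner, B. T. Fasy, and G. Rote, Discrete Comput. Geom. **49**, 797 (2013).

[13] R. A. Rankin, Proc. Glasgow Math. Assoc. **2**, 139 (1955).

[14] K. Kurdyka, Ann. Inst. Fourier **48**, 769 (1998).

[15] M. Shub, *Global Stability of Dynamical Systems* (Springer, New York, 1987), Theorem III.7.

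[16] C. E. Shannon, Bell Syst. Tech. J. **38**, 611 (1959).

[17] N. M. Blachman and L. Few, Mathematika **10**, 84 (1963).
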